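# The Price of an Unknown Schedule in Asynchronous Composite Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex composite optimization with linear coupling constraints in a peer-to-peer network with arbitrary activations, delays and message losses. We ask how much accuracy the agents lose by not knowing the schedule $\sigma$ of these events. The benchmark is the minimax error $V(\sigma)$ of algorithms that are told $\sigma$ in advance, which we identify exactly as the value of a semidefinite program. We then construct an asynchronous mixture (Asyn-Mix) algorithm that uses no clock and makes at most one local resolvent call per activation. For any prior $\nu$, its error is at most $V(\sigma)/\nu(\sigma)$, up to arbitrarily small slack. For a random schedule with known law, the expected ratio of its error to this benchmark is at most one. The law need not be known: one fixed choice of prior matches the convergence exponent of the benchmark almost surely for every finite-alphabet stationary ergodic source of asynchrony. For worst-case schedules this is impossible. There are partially asynchronous networks in which every deterministic algorithm with a given number of calls per activation loses an exponential factor.

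## I. Introduction

### A. Background and Motivation

Resource allocation, economic dispatch and distributed learning lead to problems in which agents with private costs share linear constraints. In an asynchronous network, the accuracy they can reach depends on the *schedule*: who is activated when, and which earlier information has arrived by then. Two parts of the schedule are hidden from an agent.

1. *The future.* The agent does not know who will use its result, or when it will act again.
2. *The concurrent present.* The agent does not know what the others have received or are doing.

Wang and Hu [1] describe two responses. Stochastic methods tune their parameters to the distribution of the asynchrony, which may be unavailable. Deterministic methods, including their penalized proximal gradient method with rate $\mathcal O(1/K)$, tune them to bounds on slot width and delay. Either way, some knowledge of the schedule is built into the algorithm. This paper asks what that knowledge is worth: can agents who see only their own past do as well as the best algorithm designed for the schedule that actually occurs?

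### B. Literature Review

The classical asynchronous models are developed in [2]. For coupled problems, convergence under bounded delays is proved in [1], [3], [4]. Methods with delay-independent parameters appear in [5], [6]. These works analyze particular iterations and do not compare them with the best algorithm for the realized schedule.

Optimal complexities are known, up to constants, for synchronous consensus problems [7] and synchronous coupled problems [8], [9]. Their lower bounds use a worst network and constraint matrix with given condition numbers. Schedule-dependent bounds for stochastic gradient oracles are given in [10], [11]. In particular, [11] adapts to arbitrary computation speeds, up to constant factors in time, in a system with a server. In the linearly convergent regime, a constant factor in time is an exponential factor in error.

Exact minimax errors are known for sequential methods [12], [13]. Our benchmark is inspired by the duality of Drori and Taylor [14] between span searches and fixed-step methods. Related control-based synthesis for equality constraints appears in [15]. The lower bounds adapt the max-type functions and resisting oracles of [16] and the random embeddings of [17]. Mixing strategies so that their guarantees add is the idea behind universal portfolios [18] and the combination of online learners [19]. Our universal prior comes from source coding [20], and our counterexample uses Parrott's matrix completion phenomenon [21].

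The contributions are as follows.

- For every constraint matrix and finite schedule, we determine the exact minimax error of algorithms that know the schedule (Theorem 1).
- We merge the optimal algorithms for any finite collection of schedules into one algorithm with at most one call per activation. The agents never have to agree on which schedule is occurring. The loss in log-error is at most the description length of the schedule (Theorem 2).
- On average there is no loss (Theorem 3). Under an unknown stationary ergodic law, there is almost surely no loss in the exponent (Corollary 1).
- In the worst case, a loss proportional to the description length can be unavoidable (Theorem 4).

These results concern information and oracle calls. Messages are unrestricted, and the arithmetic and storage of the algorithm may be exponential in the horizon.

Section II collects notation, and Section III gives the model. Section IV presents the algorithm, Section V the main results, and Section VI two applications. Section VII concludes. The proofs are in the Appendix.

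## II. Preliminaries

### A. Notations

Variables are matrices with $n$ columns and carry the Frobenius inner product and norm. Coefficient matrices act from the left and carry the spectral norm. If $P$ is an orthogonal projector of $\mathbb R^n$, then $PZ$ denotes the projection of each row of $Z$, and $P^\perp=I-P$. The symbol $\dagger$ denotes the pseudoinverse, and $F^{\rm c}$ is the convex conjugate of $F$.

### B. Partial Orders

The *past* of an element $e$ of a finite partially ordered set is $\{q:q\preceq e\}$. A *down-set* contains the past of each of its elements.

### C. Proximal Mapping

For a closed proper convex function $\varphi$, put

$$\psi_\varphi(u)=2\min_\xi\left\{\varphi(\xi)+\tfrac12\|\xi-u\|^2\right\}-\tfrac12\|u\|^2 .$$

Its gradient $u-2\,\mathrm{prox}_\varphi(u)$ is 1-Lipschitz, and

$$v=\nabla\psi_\varphi(u)\iff \zeta\in\partial\varphi(\xi),\qquad \xi=\frac{u-v}{2},\quad \zeta=\frac{u+v}{2}. \tag{1}$$

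## III. Problem Formulation and Network Modeling

### A. The Optimization Problem

Agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R^{M_i\times n}$ and has a private cost $F_i=f_i+h_i$. With $A=(A_1,\dots,A_N)$, the problem is

$$\textbf{(P1)}\qquad \min_x\ \sum_iF_i(x_i)\quad\text{subject to}\quad Ax=0 .$$

The case $n=1$ is the problem of [1]. Upper bounds hold for every $n$. As usual in dimension-free complexity, lower bounds take $n$ large.

**Assumption 1 (Convexity).** Each $F_i$ is closed, proper and $\mu_i$-strongly convex. Here $0<\mu_i<L_i\le\infty$, and $F_i$ is $L_i$-smooth when $L_i<\infty$. The data $A,\mu_i,L_i$ are public.

We call such a function *admissible*. Taking $L_i=\infty$ allows non-smooth terms and local constraints.

### B. Characterization of Optimal Solution

A KKT pair $(x^*,g^*)$ satisfies $g_i^*\in\partial F_i(x_i^*)$, $Ax^*=0$, and $g^*=A^\top\lambda$ for some $\lambda$. Define

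$$c_i=\tfrac12\left(\tfrac1{\mu_i}+\tfrac1{L_i}\right),\qquad r_i=\tfrac12\left(\tfrac1{\mu_i}-\tfrac1{L_i}\right),\qquad u_i=\sqrt{r_i}\,g_i,\qquad v_i=\frac{c_ig_i-x_i}{\sqrt{r_i}} .$$

Let $c,r,\mu$ be the corresponding block-diagonal matrices, and set

$$\psi_i(u)=\frac{c_i}{2r_i}\|u\|^2-F_i^{\rm c}\!\left(\frac u{\sqrt{r_i}}\right),\qquad S=r^{1/2}A^\top(AcA^\top)^\dagger Ar^{1/2},\qquad X=\mu^{1/2}r^{-1/2}(cS-r).$$

**Proposition 1.**

(a) The map $F_i\mapsto\psi_i$ is a bijection from the admissible functions onto the functions with 1-Lipschitz gradient. Moreover, $g_i\in\partial F_i(x_i)$ if and only if $v_i=\nabla\psi_i(u_i)$. In that case $(u_i,v_i,\psi_i(u_i))$ determines $F_i(x_i)$.

(b) We have $\|S\|\le1$. KKT pairs correspond to solutions of

$$u^*=Sv^*,\qquad v_i^*=\nabla\psi_i(u_i^*)\quad\text{for all }i. \tag{2}$$

For every solution, $y^*:=Xv^*$ equals $\mu^{1/2}x^*$, where $x^*$ is the unique minimizer of (P1).

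*Proof.* See Appendix A.

**Assumption 2 (Normalization).** System (2) has a solution with $\|v^*\|\le1$.

An *instance* is a collection of functions satisfying both assumptions. If all $L_i=\infty$, then

$$\|v^*\|^2=\sum_i\left(2\mu_i\|x_i^*\|^2+\frac{\|g_i^*\|^2}{2\mu_i}\right).$$

The algorithm does not use the normalization. Without it, the upper bounds are multiplied by $\|v^*\|^2$.

### C. Asynchronous Network

**Definition 1 (Schedule).** A schedule is a finite partially ordered set of events. Each event $e$ belongs to an agent $[e]$. The events of agent $i$ form a nonempty chain, whose last element is denoted by $\ell_i$.

Events are activations, and $q\prec e$ means that information from $q$ can have reached $e$. This is Lamport's causal order [22]. It covers arbitrary graphs, directed links, delays and losses. The *view* of $e$ is its past, including the order and agent labels, up to isomorphism. We write $s\sqsubseteq\sigma$ if some injection of $s$ into $\sigma$ preserves labels and order.

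**Definition 2 (Oracle).** A call by agent $i$ specifies a set of pairs $(x,g)$ that meets the graph of $\partial F$ exactly once for every admissible $F$. The oracle returns that pair for $F_i$, together with $F_i(x)$.

This includes proximal steps, best responses to prices and, for smooth agents, gradients. It also includes the *resolvent call*, which solves

$$z=\nabla\psi_i(Cz+b),\qquad\|C\|<1. \tag{3}$$

Equation (3) is a local contraction. For $M_i=1$ and $\psi_i=\psi_\varphi$, it is one proximal step on $\varphi$ with step size $(1-C)/(1+C)$.

At each event, an *online* algorithm sees the view and all data from the past. It makes oracle calls and produces an estimate. A *clairvoyant* algorithm is also told the whole schedule. If $\hat x_i$ is the estimate at $\ell_i$, the error is

$$\mathrm{err}(\sigma)=\sum_i\mu_i\|\hat x_i-x_i^*\|^2 .$$

## IV. Asynchronous Mixture Algorithm

Fix a schedule $s$. Introduce free variables $v^*$ and $z_p$, $p\in s$, where $z_p$ has the size of $x_{[p]}$. Write $u^*=Sv^*$ and $y^*=Xv^*$. Given coefficient matrices, put

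$$u_p^s=\sum_{q\preceq p}C^s_{pq}z_q,\qquad y_i^s=\sum_{q\preceq\ell_i}B^s_{iq}z_q . \tag{4}$$

**Definition 3 (Certificate).** A certificate of value $\gamma$ consists of coefficients (4) and weights $d_p^s>0$ for which the quadratic form

$$\sum_i\|y_i^s-y_i^*\|^2+\sum_{p\in s}d_p^s\left(\|u_p^s-u^*_{[p]}\|^2-\|z_p-v^*_{[p]}\|^2\right)-\gamma\|v^*\|^2 \tag{5}$$

is negative definite. The infimum of these values is denoted by $V(s)$.

The condition does not depend on $n$. By Schur complements, it is a linear matrix inequality in $\gamma$, $d_p^s$, $d_p^sC^s_{pq}$ and $B^s_{iq}$.

**Proposition 2.** Certificates exist, and each has $\gamma>0$ and $\|C^s_{pp}\|<1$. Moreover, for every down-set $J\subseteq s$,

$$\sum_{i:\ell_i\in J}\|y_i^s-y_i^*\|^2+\sum_{p\in J}d_p^s\left(\|u_p^s-u^*_{[p]}\|^2-\|z_p-v^*_{[p]}\|^2\right)\le\gamma\|v^*\|^2 . \tag{6}$$

*Proof.* See Appendix A.

Inequality (6) holds for arbitrary $z_p$. A certificate therefore remains valid when it is fed answers to queries other than its own, and when its execution stops partway. These two facts allow us to mix certificates.

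The algorithm receives a finite library $\mathcal S$ of candidate schedules and a *prior* $\nu>0$ with $\sum_s\nu(s)\le1$. For each $s$, fix any number $\bar V(s)>V(s)$ and a certificate of that value. Set

$$w_s=\nu(s)/\bar V(s).$$

Candidate events are *executed* at actual events by one of two rules. Let $e$ be an actual event of agent $i$.

- **Rule D (dataflow).** For each $s$, take the first unexecuted event $p$ of agent $i$. Execute it at $e$ if every $q\prec p$ has been executed in the past of $e$. Call $s$ *ready* if its last event of agent $i$ has now been executed.
- **Rule P (posterior).** Execute $p\in s$ at $e$ if $p$ and $e$ have the same view. Call $s$ *ready* if this $p$ is its last event of agent $i$.

Both rules depend only on the view of $e$. Under either rule, the executed events of a candidate form a down-set.

**Algorithm 1 (Asyn-Mix).** At an event $e$ of agent $i$:

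1. Find the set $\mathcal A_e$ of pairs $(s,p)$ executed at $e$.
2. If $\mathcal A_e\ne\emptyset$, solve

$$z_e=\nabla\psi_i(u_e),\qquad u_e=\frac{\sum_{(s,p)\in\mathcal A_e}w_sd_p^s\,u_p^s}{\sum_{(s,p)\in\mathcal A_e}w_sd_p^s}. \tag{7}$$

   In evaluating (4), each $z_q$ is the answer at the actual event where $q$ is executed. In particular, $z_p=z_e$.
3. Output $\hat x_i=\hat y_i/\sqrt{\mu_i}$, where $\hat y_i$ is the $w_s$-weighted average of $y_i^s$ over the ready candidates. If there are none, output zero.

The coefficient of $z_e$ in $u_e$ is an average of strict contractions. Hence (7) is a single call of the form (3).

## V. Main Result

### A. Determination of the Benchmark

**Theorem 1.** For every $A,\mu_i,L_i$ and every schedule $\sigma$, the clairvoyant minimax error is $V(\sigma)$, in the following sense.

(a) Algorithm 1 with $\mathcal S=\{\sigma\}$ has $\mathrm{err}(\sigma)\le\bar V(\sigma)$ on every instance.

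(b) Fix $Q\in\mathbb N$ and $\varepsilon>0$. For all sufficiently large $n$, every randomized clairvoyant algorithm with at most $Q$ calls per event has expected error at least $V(\sigma)-\varepsilon$ on some instance.

*Proof.* See Appendix B.

### B. Convergence Analysis

The first guarantee is deterministic. The schedule and instance may be chosen together by an adversary.

**Theorem 2.** Under Rule D, for every instance and every schedule $\sigma$, whether or not it belongs to $\mathcal S$,

$$\mathrm{err}(\sigma)\sum_{s\in\mathcal S:\ s\sqsubseteq\sigma}\frac{\nu(s)}{\bar V(s)}\le1 . \tag{8}$$

In particular, $\mathrm{err}(\sigma)\le\bar V(s)/\nu(s)$ for every candidate $s\sqsubseteq\sigma$.

*Proof.* See Appendix C.

On average, the factor $1/\nu(s)$ disappears.

**Theorem 3.** Under Rule P, every instance satisfies

$$\sum_{\sigma\in\mathcal S}\nu(\sigma)\frac{\mathrm{err}(\sigma)}{\bar V(\sigma)}\le1 . \tag{9}$$

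*Proof.* See Appendix C.

Thus, if $\sigma$ has a known law on a finite set, taking $\nu$ to be that law gives $\mathbb E[\mathrm{err}/\bar V]\le1$. No independence among activations, delays or losses is required. Applied to a point mass, Theorem 1 shows that the constant one cannot be improved.

We next remove knowledge of the law. Suppose that the behavior of the network at time $t$ is described by a symbol $\omega_t$ in a finite alphabet $\Omega$. For example, it may list the active agents and working links. Let $\sigma_K$ be any known function of $(\omega_1,\dots,\omega_K)$.

**Corollary 1.** For each horizon $K$ there is a prior, independent of the law of $\omega$, for which Rule P has the following properties on every fixed instance.

(a) If $\omega$ is a time-homogeneous Markov chain of any order $m<K$, then

$$\mathbb E\,\frac{\mathrm{err}(\sigma_K)}{\bar V(\sigma_K)}\le2^{m+1}|\Omega|^m(K+1)^{|\Omega|^{m+1}} .$$

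(b) If $\omega$ is stationary and ergodic, then almost surely

$$\limsup_{K\to\infty}\frac1K\log\frac{\mathrm{err}(\sigma_K)}{\bar V(\sigma_K)}\le0 .$$

*Proof.* See Appendix D.

**Remark 1.** In Theorem 3 and Corollary 1, the instance is fixed before the schedule is drawn. The benchmark is the best worst-case guarantee for the realized schedule. We do not claim that it is the smallest possible average error under a given law.

### C. The Worst-Case Price

With a uniform prior, Theorem 2 loses at most the factor $|\mathcal S|$. Some power of this factor can be necessary.

**Theorem 4.** For every $Q\in\mathbb N$, there are a matrix $A$, common constants $0<\mu<L<\infty$, an integer $m$ and a constant $c_0>0$ with the following property. For each $K$, there is a set $\mathcal S_K$ of $m^K$ schedules such that:

1. There are $K$ slots. Each agent acts once per slot and knows everything from all earlier slots.
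2. For sufficiently large $n$, every deterministic online algorithm with at most $Q$ calls per event, even one designed for $\mathcal S_K$, satisfies

$$\mathrm{err}(\sigma)>c_0\,1.06^K\,V(\sigma)$$

   for some instance and some $\sigma\in\mathcal S_K$.

*Proof.* See Appendix E.

These schedules are indexed by words in $\{1,\dots,m\}^K$. By Corollary 1, the exponential loss vanishes on the same network when the word is drawn, after the instance is fixed, from any stationary ergodic source.

## VI. Applications

### A. Slot-Based Networks with Unknown Parameters

Suppose that every agent acts in each of $K$ slots. Suppose also that information held by $j$ in slot $t$ is available to $i$ throughout slot $t+D_{ij}$, where $D_{ij}\ge1$.

Every such schedule contains the schedule $s(K,D)$ with one event $(i,t)$ per agent and slot, ordered by the agents' own chains and the relations $(j,t)\prec(i,t+D_{ij})$. Since $s(K,D)$ itself belongs to this class, the minimax error of the class is $V(s(K,D))$.

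Take all $K,D_{ij}$ below an arbitrary cap as the library. Use the product prior with factors $1/(k(k+1))$. Theorem 2 gives

$$\mathrm{err}\le K(K+1)\prod_{i\ne j}D_{ij}(D_{ij}+1)\cdot\bar V(s(K,D)),$$

independently of the cap. The optimal linear convergence factor of the class is therefore attained without knowing the slots or delays.

For explicit bounds, let $s_k$ consist of $k$ complete communication rounds. Iterating (2) from zero and applying Theorem 1(b) gives

$$V(s_k)\le\|X\|^2\|S\|^{2(k-1)}.$$

If all $L_i=\infty$, apply the accelerated projected gradient method to $\sum_iF_i^{\rm c}(g_i)$ on the range of $A^\top$. This function is 1-smooth for the squared norm $\sum_i\|g_i\|^2/\mu_i$, whose value at $g^*$ is at most 2. After $k-1$ steps, the dual gap is at most $4/k^2$ [23]. By cocoercivity, the best responses have error at most twice this gap. Hence $V(s_k)\le8/k^2$.

Now use candidates $s_{2^l}$, up to an arbitrary cap, with prior $1/((l+1)(l+2))$ and $\bar V(s_{2^l})=9/4^l$. For $k$ below the cap, any schedule containing $k$ rounds satisfies

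$$\mathrm{err}\le36(\log_2k+2)^2/k^2 .$$

In the network of [1], $K$ slots contain $\lceil K/2\rceil$ rounds. This compares with the $\mathcal O(1/K)$ rate of [1], whose local steps and messages are cheaper.

### B. Free-Running Clocks

Let agent $i$ act at times $t_i+kp_i$, $k\ge0$, with $0\le t_i\le K$ and $p_i\ge1$. Let messages have constant positive link delays $D_{ij}$. All $N^2+N$ real parameters are unknown.

Up to time $K$, the schedule is determined by the signs of the affine forms

$$t_j+lp_j+D_{ij}-t_i-kp_i,\qquad t_i+kp_i-K,\qquad 0\le k,l\le K.$$

There are at most $N^2(K+1)^2$ forms, and $h$ affine forms in $d$ variables have at most $(2h+1)^d$ sign patterns. A uniform prior therefore gives, for every instance and every choice of parameters,

$$\mathrm{err}(\sigma)\le\left(2N^2(K+1)^2+1\right)^{N^2+N}\bar V(\sigma).$$

The loss is polynomial in $K$, even for incommensurate clocks.

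## VII. Conclusion

The best accuracy on a known schedule is the value of a semidefinite program. Agents who do not know the schedule lose at most its description length in log-error. They lose nothing on average under a known law, and nothing in the exponent under an unknown ergodic law. An adversary who chooses the schedule and costs together can force an exponential loss.

Two questions remain open: whether the mixture has an efficient implementation, and whether a universal constant slowdown always compensates for the worst-case loss.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* By conjugate duality, $F_i$ is admissible exactly when $F_i^{\rm c}$ is finite and both

$$F_i^{\rm c}-\frac{\|\cdot\|^2}{2L_i}\qquad\text{and}\qquad\frac{\|\cdot\|^2}{2\mu_i}-F_i^{\rm c}$$

are convex. This says that $\frac12\|\cdot\|^2\pm\psi_i$ are convex, or equivalently that $\nabla\psi_i$ is 1-Lipschitz. The rest of (a) follows from $x_i=\nabla F_i^{\rm c}(g_i)$ and the Fenchel equality.

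Since $x=cg-r^{1/2}v$, the conditions $Ax=0$ and $g=A^\top\lambda$ are equivalent to

$$g=A^\top(AcA^\top)^\dagger Ar^{1/2}v.$$

This is $u=Sv$, and it gives $\mu^{1/2}x=Xv$. Finally, $S=(r/c)^{1/2}\Pi(r/c)^{1/2}$ for an orthogonal projector $\Pi$, and $r\preceq c$. ∎

*Proposition 2.* Take zero coefficients and unit weights. The restriction of (5) to $v^*=0$ is negative definite, so (5) is negative definite for large $\gamma$.

For any certificate, setting all variables except $z_p$ to zero shows $\|C^s_{pp}z_p\|<\|z_p\|$ for $z_p\ne0$. Setting $z_p=v^*_{[p]}$ for all $p$ shows $\gamma>0$.

For (6), set $z_p=v^*_{[p]}$ only for $p\notin J$. The retained terms are unchanged because $J$ is a down-set. All omitted terms are nonnegative. ∎

### B. Proof of Theorem 1

In (a), we have $z_p=\nabla\psi_{[p]}(u_p^\sigma)$. Each bracket in (5) is nonnegative by the Lipschitz property, which proves the claim.

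For (b), we may assume $V(\sigma)>0$. Fix $0<\gamma<V(\sigma)$.

*Step 1: nested subspaces.* We construct $v^*$ with $n'$ columns and $\|v^*\|=1$, together with subspaces $E_e\subseteq\mathbb R^{n'}$ that increase along $\preceq$. Their projectors will satisfy

$$\|P_e^\perp v^*_{[e]}\|\le\|P_e^\perp u^*_{[e]}\|\quad\text{for all }e,\qquad \sum_i\|P_{\ell_i}^\perp y_i^*\|^2\ge\gamma , \tag{10}$$

where $u^*=Sv^*$ and $y^*=Xv^*$.

Consider all one-column quadratic forms

$$d_0\Big(\sum_i\|y_i^\sigma-y_i^*\|^2-\gamma\|v^*\|^2\Big)+\sum_ed_e\left(\|u_e^\sigma-u^*_{[e]}\|^2-\|z_e-v^*_{[e]}\|^2\right) \tag{11}$$

with positive weights and arbitrary coefficients (4). By Jensen's inequality, the sum of two such forms dominates a third, obtained by adding weights and taking weighted averages of coefficients. The forms that dominate some form (11) therefore constitute a convex cone.

This cone contains no negative definite form, since $\gamma<V(\sigma)$. Separating it from the open cone of negative definite forms gives a nonzero matrix $G\succeq0$ whose pairing with every form (11) is nonnegative. Realize $G$ as the Gram matrix of the rows of matrices $v^*,z_e$ with $n'$ columns.

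Letting all but one weight tend to zero shows that each bracket in (11) is nonnegative on these matrices, for every choice of coefficients. Let $E_e$ be the span of the rows of $z_q$, $q\preceq e$. Choose coefficients that realize the orthogonal projections. Then

$$\|P_e^\perp u^*_{[e]}\|\ge\|z_e-v^*_{[e]}\|\ge\|P_e^\perp v^*_{[e]}\|,\qquad\sum_i\|P_{\ell_i}^\perp y_i^*\|^2\ge\gamma\|v^*\|^2 .$$

If $v^*=0$, these inequalities force all $z_e=0$, contradicting $G\ne0$. Rescaling gives (10).

*Step 2: the instance.* Put $\xi^*=(u^*-v^*)/2$ and $\zeta^*=(u^*+v^*)/2$, so $\|\zeta^*\|\le1$. Suppose that agent $i$ has $k_i$ events. Denote their projectors, in order, by $P_{i,1},\dots,P_{i,k_i}$, and set $P_{i,k_i+1}=I$.

For an isometry $U:\mathbb R^{n'}\to\mathbb R^n$ and $\delta\ge0$, define

$$\varphi_i^\delta(\xi)=\max_{1\le k\le k_i+1}\left\{\langle(P_{i,k}\zeta_i^*)U^\top,\xi\rangle+(k_i+1-k)\delta\|\xi\|\right\}. \tag{12}$$

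For $0<\tau<1$, take $\psi_i=\tau\psi_{\varphi_i^\delta}$. This defines admissible costs. System (2) is a contraction and has a unique solution $v^{\tau,\delta}$. We show that its primal part is close to $y^*U^\top$.

First let $\delta=0$. The problem then reduces to the range of $U$, so we may take $U=I$. By (10),

$$\langle\zeta_i^*-P_{i,k}\zeta_i^*,\xi_i^*\rangle=\tfrac14\left(\|P_{i,k}^\perp u_i^*\|^2-\|P_{i,k}^\perp v_i^*\|^2\right)\ge0 .$$

The last piece of (12) is thus active at $\xi_i^*$. By (1), $v^*$ solves (2) for $\tau=1$. For $v=v^{\tau,0}$, nonexpansiveness gives $\|v/\tau-v^*\|\le\|v-v^*\|$. Expanding yields

$$\|v^{\tau,0}\|\le\frac{2\tau}{1+\tau}<1.$$

Every limit point as $\tau\uparrow1$ solves (2) for $\tau=1$. Uniqueness of the primal minimizer gives $Xv^{\tau,0}\to y^*$.

Now fix $\tau$. Comparing the two strongly convex proximal problems gives

$$\|\mathrm{prox}_{\varphi_i^\delta}(u)-\mathrm{prox}_{\varphi_i^0}(u)\|^2\le k_i\delta\,\|\mathrm{prox}_{\varphi_i^0}(u)\| .$$

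Apply this at $u=(Sv^{\tau,0})_i$ and use the contraction factor $\tau$. It follows that $\|v^{\tau,\delta}-v^{\tau,0}\|=\mathcal O(\sqrt\delta)$, uniformly in $n$ and $U$. Given $\eta\in(0,1)$, we can therefore fix $\tau$ and $0<\delta\le\eta$ such that, for all $n,U$,

$$\|v^{\tau,\delta}\|\le1,\qquad\|Xv^{\tau,\delta}-y^*U^\top\|\le\eta. \tag{13}$$

*Step 3: hiding the later pieces.* Draw $U$ uniformly and condition on the algorithm's random seed. Define a simulated run in which calls at the $k$th event of agent $i$ are answered using only the first $k$ pieces of (12). By induction along $\preceq$, all data at an event $e$ depend on $U$ only through its restriction to $E_e$.

Conditionally on this restriction, the image of a unit vector in $E_e^\perp$ is uniform on the unit sphere of $(UE_e)^\perp$. Suppose that $Z$ is determined by the restriction and that the fixed matrix $H$ has rows in $E_e^\perp$. Minkowski's inequality over the rows bounds the conditional second moment of $\langle Z,HU^\top\rangle$ by $\|Z\|^2\|H\|^2/(n-n')$. Hence

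$$\Pr\left\{|\langle Z,HU^\top\rangle|>\delta\|Z\|\|H\|\right\}\le\frac1{\delta^2(n-n')}. \tag{14}$$

Consider a simulated answer at the $k$th event of agent $i$, with coordinate $u$. Let $\xi$ be the proximal point of the truncated function at $u$. Apply (14) with $Z=\xi$ and $H=(P_{i,l}-P_{i,k})\zeta_i^*$ for every $l>k$. Outside the exceptional events, piece $l$ is no larger than piece $k$ at $\xi$.

The full function then agrees with the truncated one at $\xi$ and dominates it everywhere. Their proximal points and envelope values at $u$ coincide. By Proposition 1 and the uniqueness in Definition 2, the simulated answer is the true answer. There are boundedly many calls, so the two runs agree with probability tending to one as $n\to\infty$.

Finally, apply (14) at $\ell_i$ with $Z=\sqrt{\mu_i}\hat x_i-(P_{\ell_i}y_i^*)U^\top$ and $H=P_{\ell_i}^\perp y_i^*$. With probability tending to one,

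$$\|Z-HU^\top\|^2\ge(1-\delta^2)\|H\|^2$$

for all $i$. By (10) and (13), the true error then satisfies

$$\sqrt{\mathrm{err}(\sigma)}\ge\sqrt{(1-\eta^2)\gamma}-\eta.$$

The probability bounds are uniform over algorithms and seeds. Average over the seed and $U$, choose $\gamma$ close to $V(\sigma)$ and $\eta$ small, and then take $n$ large. Some $U$ gives the required instance. ∎

### C. Proofs of Theorems 2 and 3

At an event with $\mathcal A_e\ne\emptyset$, nonexpansiveness gives $\|z_e-v^*_{[e]}\|\le\|u_e-u^*_{[e]}\|$. Jensen's inequality in (7) therefore yields

$$\sum_{(s,p)\in\mathcal A_e}w_sd_p^s\left(\|u_p^s-u^*_{[e]}\|^2-\|z_e-v^*_{[e]}\|^2\right)\ge0. \tag{15}$$

Likewise, the output satisfies

$$\sum_{s\text{ ready}}w_s\|\hat y_i-y_i^*\|^2\le\sum_{s\text{ ready}}w_s\|y_i^s-y_i^*\|^2. \tag{16}$$

*Theorem 2.* For each candidate $s$, apply (6) to its executed down-set. Multiply by $w_s$ and sum. The right side is at most $\sum_sw_s\bar V(s)\le1$.

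Group the event terms by the actual event at which they were executed. Each group is nonnegative by (15). Let $W_i$ be the total weight of the candidates ready at the last actual event of agent $i$. By (16),

$$\sum_iW_i\|\hat y_i-y_i^*\|^2\le1.$$

It remains to show that every $s\sqsubseteq\sigma$ is fully executed. Let $\iota$ be an embedding. We claim that each $p\in s$ is executed no later than $\iota(p)$ on its agent's chain. Inductively, all $q\prec p$ have been executed in the strict past of $\iota(p)$. Thus Rule D executes $p$ there unless it has already done so.

Consequently $W_i\ge\sum_{s\sqsubseteq\sigma}w_s$ for every $i$, which proves (8). ∎

*Theorem 3.* Fix the instance and consider the runs on all schedules $s\in\mathcal S$. By induction, the answer and output at an event depend only on its view. They are therefore the same in all runs containing that view.

On the run with actual schedule $s$, candidate $s$ executes each event at that event itself. Apply (6), with $J=s$, to the answers of this run. Multiply by $w_s$ and sum over $s$. The right side is again at most one.

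This time, group the event terms by view, across the different runs. The group for a view is exactly its set $\mathcal A_e$ under Rule P, so it is nonnegative by (15). Group the output terms of agent $i$ by the view of its last event. Each group is exactly the corresponding set of ready candidates, so (16) applies. We obtain $\sum_sw_s\,\mathrm{err}(s)\le1$, which is (9). ∎

### D. Proof of Corollary 1

For $0\le m<K$, partition $\Omega^K$ according to the first $m$ symbols and the counts of all blocks of length $m+1$. There are at most

$$T_m=|\Omega|^m(K+1)^{|\Omega|^{m+1}}$$

classes. Let $\nu_m$ choose a class uniformly and then a word uniformly within it. A homogeneous Markov law $\mathbb P_m$ of order $m$ is constant on each class, so $\nu_m\ge\mathbb P_m/T_m$.

Put $\tilde\nu=\sum_{m<K}2^{-m-1}\nu_m$, and use its image under the schedule map as the prior. With $R_K=\mathrm{err}(\sigma_K)/\bar V(\sigma_K)$, Theorem 3 says that $\sum_\omega\tilde\nu(\omega)R_K(\omega)\le1$. This proves (a).

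For (b), let $\mathbb P$ be the true law. Markov's inequality and the Borel–Cantelli lemma give, almost surely for all large $K$,

$$R_K\le K^2\frac{\mathbb P(\omega_1,\dots,\omega_K)}{\tilde\nu(\omega_1,\dots,\omega_K)} .$$

The Shannon–McMillan–Breiman theorem [24] states that $-K^{-1}\log\mathbb P(\omega_1,\dots,\omega_K)$ converges almost surely to the entropy rate $h$. Let $\mathbb P_m$ be the order-$m$ Markov approximation of $\mathbb P$. By the ergodic theorem, the corresponding limit for $\mathbb P_m$ is the conditional entropy $h_m$ of a symbol given its $m$ predecessors. Therefore

$$\limsup_KK^{-1}\log R_K\le h_m-h.$$

Since $h_m\downarrow h$, the claim follows. ∎

### E. Proof of Theorem 4

*Step 1: the network.* Let $m=2500Q$. There are three *senders* $a,b,b'$, with $1,m,2m$ rows respectively. The *receivers* are agent $0$ with $m$ rows, agents $1,\dots,m$ with one row each, and agent $0'$ with $m+1$ rows.

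Define a map from the rows of $(a,b)$ to those of $(0,1,\dots,m)$ by

$$T(\alpha,\beta)=\lambda\left(\frac{\beta}{\sqrt2},\ \Big(\frac{\alpha}{\sqrt2}+\frac{\beta_j}2\Big)_{j=1}^m\right).$$

Choose $\lambda\in(0,1)$ so that $\|T\|\le1$. Take the standard orthogonal dilation

$$O=\begin{pmatrix}T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\end{pmatrix},$$

and set $A=(O,\ I)$, with the senders listed first. Then

$$S=p\begin{pmatrix}I&O^\top\\O&I\end{pmatrix},\qquad p=\frac{L-\mu}{2(L+\mu)}.$$

We will take $p>0$ small.

A schedule is indexed by $(j_1,\dots,j_K)\in\{1,\dots,m\}^K$. All events of earlier slots precede all events of slot $t$. Within slot $t$, each sender precedes each receiver, with two exceptions: agent $0$ does not hear $b$, and agent $j_t$ hears neither $a$ nor $b$. There are no other relations within the slot. In particular, the view of agent $0$ in slot $t$ does not reveal $j_t$.

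Consider the block of $O$ with row agents $(0,j)$ and column agents $(a,b)$. After reordering, it is

$$\lambda H_0\oplus\frac{\lambda}{\sqrt2}I_{m-1},\qquad H_0=\begin{pmatrix}0&1/\sqrt2\\1/\sqrt2&1/2\end{pmatrix}.$$

The matrix $H_0$ has norm one and fixes $(1,\sqrt2)^\top$. Replacing its zero entry by $-1/2$ reduces its norm to $\sqrt3/2$. Let $R_j$ be the block so modified, extended by zeros to the size of $O$. Then $\|R_j\|\le0.87\lambda$, and $O-R_j$ vanishes on every unheard block when $j_t=j$.

*Step 2: a clairvoyant upper bound.* Start with $z(0)=0$. In slot $t$, compute $z_i(t)=\nabla\psi_i(u_i(t))$, where

$$\begin{aligned}u_{\rm snd}(t)&=pz_{\rm snd}(t)+pO^\top z_{\rm rec}(t-1),\\ u_{\rm rec}(t)&=pz_{\rm rec}(t)+p(O-R_{j_t})z_{\rm snd}(t)+pR_{j_t}z_{\rm snd}(t-1).\end{aligned}$$

These are valid resolvent calls. Put $p'=p/(1-p)$. Let $\alpha_t$ be the norm of $z(t)-v^*$ on $(a,b)$, and let $\beta_t$ be its norm on all senders.

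By nonexpansiveness, the error on receivers $(0,j_t)$ is at most $p'(0.87\lambda\alpha_{t-1}+2\beta_t)$. On the remaining receivers, it is at most $p'\beta_t$. Hence

$$\alpha_{t+1}\le p'^2(0.87\lambda^2\alpha_{t-1}+3\beta_t),\qquad\beta_{t+1}\le p'^2(\alpha_{t-1}+3\beta_t).$$

Set $\rho^2=0.9\lambda^2p^2$. Fix $p$ so small that

$$p'^2(0.87\lambda^2+6\rho/\lambda^2)\le\rho^2,\qquad p'^2(1+6\rho/\lambda^2)\le2\rho^2/\lambda^2.$$

All four initial errors $\alpha_0,\alpha_1,\beta_0,\beta_1$ are at most one. Induction gives $\alpha_t\le\rho^{t-1}$ and $\beta_t\le2\rho^{t-1}/\lambda^2$. The receiver errors are also $\mathcal O(\rho^t)$.

In slot $K$, each agent can output the estimate given by its block of $Xz(K-1)$. Theorem 1(b) therefore implies

$$V(\sigma)\le C_1\rho^{2K}\qquad(\sigma\in\mathcal S_K), \tag{17}$$

with $C_1$ independent of $K$ and $\sigma$.

*Step 3: a family of instances.* Put $\varrho=0.98\lambda p$ and $\theta_t=\varrho^{t-1}/4$. Given the indices $j_t$ and orthonormal vectors $e_1,\dots,e_{K+1}\in\mathbb R^n$, define

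$$v^*=\sum_{t=1}^{K+1}h_te_t^\top.$$

The vector $h_t$ has exactly two nonzero entries:

- For odd $t$, they are $\theta_t$ at agent $a$ and $\sqrt2\theta_t$ at row $j_t$ of agent $b$.
- For even $t$, they are $\theta_t$ at row $j_{t-1}$ of agent $0$ and $\sqrt2\theta_t$ at agent $j_{t-1}$.

Take $j_t=1$ for even $t$ and for $t=K+1$. Then $\|v^*\|\le1$. Put $u^*=Sv^*$, and define $\xi^*,\zeta^*$ by (1).

We use $\psi_i=\psi_{\varphi_i}$, starting from $\varphi_i(\xi)=\frac12\|\xi\|^2$. For $i=a,b$, replace the summand $\frac12\|\xi e_1\|^2$ by $\langle\zeta_i^*e_1,\xi e_1\rangle$.

For each $1\le t\le K$ and each agent $i$ with $h=(h_{t+1})_i\ne0$, put $f=(Sh_t)_i$. Replace the quadratic summands in directions $e_t,e_{t+1}$ by the *layer*

$$\max\left\{\tfrac12\langle f,\xi e_t\rangle+\tfrac{1+p}2\langle h,\xi e_{t+1}\rangle,\ \ \tfrac1{100}\|f\|\,\|\xi e_t\|\right\}. \tag{18}$$

The replaced summands of any one agent involve disjoint directions.

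Since $H_0$ is symmetric and fixes $(1,\sqrt2)^\top$, we have $\|h\|=0.98\|f\|$. Also,

$$\xi_i^*e_t=\zeta_i^*e_t=\frac f2,\qquad\xi_i^*e_{t+1}=-\frac{1-p}{2}h,\qquad\zeta_i^*e_{t+1}=\frac{1+p}{2}h.$$

At $\xi_i^*$, the first piece of (18) is at least $(1-0.98^2)\|f\|^2/4$. This exceeds the second piece, which equals $\|f\|^2/200$. The gradient of the first piece is the corresponding part of $\zeta_i^*$.

In all unmodified directions, $v_i^*$ vanishes, so $\zeta_i^*$ and $\xi_i^*$ agree there. Thus $\zeta_i^*\in\partial\varphi_i(\xi_i^*)$, and $v^*$ solves (2).

*Step 4: resisting the algorithm.* We choose the directions and indices during the run. Calls are answered using the replacements installed so far. Record the coordinate $\xi$ of every answer. Each new $e_t$ is chosen orthogonal to the earlier directions and to all rows of all recorded points. This is possible for sufficiently large $n$.

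In an odd slot $t$, proceed as follows.

1. Run $b'$. For each $j\in\{1,\dots,m\}$, tentatively run receiver $j$ as if it heard neither $a$ nor $b$.
2. Choose $e_t$. Install the replacement for $a$ that ends in direction $e_t$, and run $a$. This replacement does not depend on $j_t$.
3. For agent $0$, replace $\frac12\|\xi e_t\|^2$ by the second piece of (18). Its coefficient $p\lambda\theta_t/100$ does not depend on $j_t$. Run agent $0$.
4. These calls give at most $Q$ vectors $\xi e_t\in\mathbb R^m$. Normalize the nonzero ones and average their squared coordinates. Some index $j$ satisfies, for all of them,

$$|(\xi e_t)_j|\le\sqrt{Q/m}\,\|\xi e_t\|=\|\xi e_t\|/50. \tag{19}$$

   Set $j_t=j$ and retain the tentative run of that receiver.
5. Install the replacement for $b$ that ends in direction $e_t$. Run $b$ and the remaining receivers.

In an even slot $t$, first run the senders. Then choose $e_t$, install the complete layers on $(e_{t-1},e_t)$ for agents $0$ and $j_{t-1}$, and run the receivers. After slot $K$, choose $e_{K+1}$ orthogonal also to all output rows, and install the last layers.

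We check that no replacement changes an earlier answer. The linear replacements are installed before their agents' first calls. Except for the calls in item 3, every earlier point of an affected agent is orthogonal to the replaced directions. Both the old and new summands have value zero and admit the zero subgradient there.

For a call in item 3, we have $\xi e_{t+1}=0$, and $f$ is supported on row $j_t$. By (19), the second piece of (18) is active. The completed layer dominates that piece everywhere, so the recorded value and subgradient remain valid. Definition 2 now shows that the constructed run is the true run on the final instance.

All outputs are orthogonal to $e_{K+1}$. Here $X=-\sqrt{\mu r}\,(I-S/(2p))$, and $h_{K+1}$ is supported only on senders or only on receivers. Therefore

$$\mathrm{err}(\sigma)\ge\|Xh_{K+1}\|^2=\tfrac12\mu r\|h_{K+1}\|^2=\tfrac3{32}\mu r\,\varrho^{2K}.$$

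Since $\varrho^2/\rho^2=0.98^2/0.9>1.06$, comparison with (17) completes the proof. ∎
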